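\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\proofpart}[2]{\par\addvspace{\medskipamount}\noindent\emph{Part #1: #2}\par\nobreak\smallskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\X}{\mathfrak X}
\newcommand{\sbv}{\mathrm{SBV}}
\newcommand{\bv}{\mathrm{BV}}
\newcommand{\mrel}{m_{\mathrm{rel}}}
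\newcommand{\mop}{m_{\mathrm{open}}}
\newcommand{\mlip}{m_{\mathrm{Lip}}}
\newcommand{\mfree}{m_{\mathrm{free}}}
\newcommand{\mrig}{m_{\mathrm{rig}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[A gap between Lipschitz and relaxed shapes]{A sharp threshold for the gap between Lipschitz and relaxed shapes for functionals with a boundary integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study shape optimization problems in dimension $d\ge2$ with a boundary integral of Robin type, a bounded source, and bulk energy $|\nabla u|^p+a(x)|\nabla u|^r$, where $a\ge0$ is H\"older continuous of exponent $\alpha$. If $p\le r\le p(1+\alpha)$, the infimum over Lipschitz sets equals the minimum of the associated free discontinuity functional. For every $r>p(1+\alpha)$ we construct coefficients $a$ for which this fails, provided that the empty set is not optimal when $a=0$. The gap can be made arbitrarily close to its largest possible value, and it persists if all open sets with rectifiable boundary of finite measure are admitted. In these examples the closure of the jump set of every relaxed minimizer has dimension larger than $d-1$.
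\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Fix a bounded Lipschitz open set $D\subset\R^d$, $d\ge2$. Two integrands $j$ and $g$ assign to each Lipschitz open set $\Om\subset D$ the energy
$$\cJ(\Om)=\inf_{u\in W^{1,p}(\Om)}\left\{\int_\Om j(x,u,\nabla u)\,dx+\int_{\partial\Om}g(x,u)\,d\cH^{d-1}\right\}.$$
To minimize $\cJ$, one extends $u$ by zero and minimizes instead the \emph{free discontinuity functional}
$$\cF(u)=\int_{\{u\ne0\}}j(x,u,\nabla u)\,dx+\int_{J_u}\big[g(x,u^+)+g(x,u^-)\big]\,d\cH^{d-1}$$
over a space $\X_D$ of $\sbv$ type. We ask when this replacement is legitimate.

\medskip
\noindent\hspace{.08\linewidth}\begin{minipage}{.9\textwidth}
{\bf Problem.} Determine for which integrands
\begin{equation}\label{eq.nogap}
\inf\big\{\cJ(\Om):\ \Om\subset D,\ \Om\text{ Lipschitz}\big\}=\min\big\{\cF(u):\ u\in\X_D\big\}.
\end{equation}
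\end{minipage}
\medskip

The free discontinuity approach to Robin shape problems was developed by Bucur and Giacomini \cite{BG}, and by Caffarelli and Kriventsov \cite{CK} for thermal insulation. Buttazzo and Maiale \cite{BM} treated general integrands. Their theorems on existence and on finite perimeter ask only for a \emph{lower} bound of order $|\xi|^p$ on $j(x,s,\xi)-j(x,s,0)$. They obtain \eqref{eq.nogap} in \cite[Lemma 3.1 and Theorem 2.14]{BM} under the further assumption (j5), by which this difference is \emph{exactly} a constant multiple of $|\xi|^p$.

We find how far (j5) can be relaxed in \eqref{eq.nogap} along the scale of double phase integrands
\begin{equation}\label{eq.model}
j_a(x,s,\xi)=|\xi|^p+a(x)|\xi|^r-f(x)s+c,\qquad g(x,s)=\beta|s|^q.
\end{equation}
For $q=p$ and bounded $f\ge0$ these satisfy on $D$ every hypothesis of \cite{BM} except the equality in (j5). Suppose that the empty set is not optimal for $a=0$. Then \eqref{eq.nogap} holds for all nonnegative $a\in C^{0,\alpha}$ if and only if
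\begin{equation}\label{eq.threshold}
r\le p(1+\alpha).
\end{equation}
For the Robin Laplacian perturbed with a Lipschitz coefficient, the critical exponent is thus $r=4$ in every dimension.

The main result is the counterexample, Theorem \ref{thm.gap}. When \eqref{eq.threshold} fails, we build a coefficient that changes the right-hand side of \eqref{eq.nogap} as little as we wish. At the same time it raises the left-hand side almost to the value given by the constraint $\nabla u=0$. No coefficient can raise it beyond that value.

Let us compare this with earlier work. In the classical Lavrentiev phenomenon, smooth functions on a fixed domain fail to reach the minimum over Sobolev functions. Double phase examples are due to Zhikov \cite{Z} and to Esposito, Leonetti and Mingione \cite{ELM}. Fractal ones were found by Fonseca, Mal\'y and Mingione \cite{FMM} and by Balci, Diening and Surnachev \cite{BDS}, who cover the range $r>p+\alpha\max\{1,\frac{p-1}{d-1}\}$. The gap studied here is of another kind, since $\cJ(\Om)$ already uses all of $W^{1,p}(\Om)$: it is the \emph{domain} that cannot be approximated. Indeed, the range of \cite{BDS} overlaps with \eqref{eq.threshold}, where \eqref{eq.nogap} holds.

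On the positive side, the equivalence of weak and strong formulations of free discontinuity problems goes back to De Giorgi, Carriero and Leaci \cite{DCL}. Leone, Scilla, Solombrino and Verde \cite{LSSV} extended it to generalized Orlicz growth under a continuity condition on the integrand. The bound \eqref{eq.threshold} is also the case $\gamma=1-1/p$ of the condition $r\le p+\alpha/(1-\gamma)$, known for $C^{0,\gamma}$ functions \cite{BCM,BCDM}. Our positive result is close in spirit to these works and uses standard tools. Its role is to show that the counterexample is optimal, endpoint included. We know of no earlier example of a gap between the weak and the strong infimum for such scalar convex bulk energies.

The argument has four steps.
\begin{enumerate}
\item In Section \ref{sec.nogap} we discard a set of small perimeter, outside which the gradient at scale $\rho$ is $O(\rho^{-1/p})$. This proves \eqref{eq.nogap} under \eqref{eq.threshold}.
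\item In Section \ref{sec.constr} we build a bundle of tubes, in infinitely many generations, whose necks accumulate on a product of two Cantor sets. The coefficient $a$ lives on the tubes. An $\sbv$ function can cut all the necks, with a jump set of arbitrarily small measure.
\item In Section \ref{sec.rigid} we show that a \emph{closed} set of dimension close to $d-1$ cannot do the same. In a planar section it is covered by finitely many squares, and the tubes of much higher generation are essentially unaffected.
\item In Section \ref{sec.end} a thin periodic network of such bundles yields the gap.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and main results}

We follow \cite{AFP} for $\bv$ and $\sbv$ functions. Thus $\nabla u$ is the approximate gradient, $u^+$ and $u^-$ are the approximate upper and lower limits, and $J_u=\{u^-<u^+\}$. A cube $Q$ has side $\ell(Q)$, and $3Q$ is the concentric open cube of side $3\ell(Q)$. Conjugate exponents are denoted by a prime. Lipschitz open sets may be disconnected or empty.

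\subsection{The integrands and the admissible classes}

Throughout the paper the integrands are \eqref{eq.model}, with
\begin{equation}\label{eq.data}
1<q\le p\le r<\infty,\qquad\beta>0,\qquad c\ge0,\qquad f\in L^\infty(D).
\end{equation}
A \emph{weight} is a bounded Borel function $a:\R^d\to[0,\infty)$. As in \cite{BCDM}, we write $a\in\cZ^\alpha$ if
$$a(x)\le C\big(a(y)+|x-y|^\alpha\big)\qquad\text{for all }x,y.$$
The class $\cZ^0$ consists of all weights, and $\cZ^\alpha$ contains the $C^{0,\alpha}$ weights when $0<\alpha\le1$. We set $H_a(x,\xi)=|\xi|^p+a(x)|\xi|^r$.

For $0<t<1$ let $\theta_t(s)=\sgn(s)\min\{(|s|-t)_+,1/t\}$. The space $\X_D$ consists of the measurable $u:\R^d\to\R$ that vanish outside $D$ and satisfy $\theta_t(u)\in\sbv(\R^d)$ for all $t$. On it we define
\begin{gather*}
\cS(u)=\beta\int_{J_u}\big(|u^+|^q+|u^-|^q\big)\,d\cH^{d-1},\qquad\cE(u)=\int|\nabla u|^p\,dx+\cS(u),\\
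\cF_a(u)=\int_{\{u\ne0\}}j_a(x,u,\nabla u)\,dx+\cS(u),
\end{gather*}
with $\cF_a(u)=+\infty$ if $\cE(u)=+\infty$.

As in \cite{BM}, $\cA(D)$ is the class of open sets $\Om\subset D$ with rectifiable boundary of finite $\cH^{d-1}$ measure. For such a set,
$$\cJ_a(\Om)=\inf_{u\in W^{1,p}(\Om)}\left\{\int_\Om j_a(x,u,\nabla u)\,dx+\beta\int_{\partial\Om}\big(|u^+|^q+|u^-|^q\big)\,d\cH^{d-1}\right\},$$
where $u$ is extended by zero. For Lipschitz sets this is the energy of the Introduction.

For $\delta>0$, let $\X_D^\delta$ be the set of $u\in\X_D$ for which there is a compact set $K$ with
$$\cH^{d-1}(J_u\setminus K)=0\qquad\text{and}\qquad\cH^{d-1+\delta}(K)=0.$$
We shall compare the four values
$$\mrel(a)=\inf_{\X_D}\cF_a,\quad m_\delta(a)=\inf_{\X_D^\delta}\cF_a,\quad\mop(a)=\inf_{\cA(D)}\cJ_a,\quad\mlip(a)=\inf_{\Om\text{ Lipschitz}}\cJ_a(\Om).$$
Let $\Om\in\cA(D)$ and $u\in W^{1,p}(\Om)$. By \cite[Proposition 4.4]{AFP}, applied to the truncations, the zero extension of $u$ lies in $\X_D$ and $\cH^{d-1}(J_u\setminus\partial\Om)=0$. Since $c\ge0$, it follows that
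\begin{equation}\label{eq.chain}
\mrel(a)\le m_\delta(a)\le\mop(a)\le\mlip(a).
\end{equation}
Two reference values correspond to $a=0$ and, formally, to $a=+\infty$:
$$\mfree=\mrel(0),\qquad\mrig=\inf\big\{\cF_0(u):\ u\in\X_D,\ \nabla u=0\text{ a.e.}\big\}.$$
The condition $\mfree<0$ says that the empty set is not optimal for $a=0$. It holds, for example, if $f$ is a large constant, or if $f\not\equiv0$ and $c$ is small.

\subsection{Lower semicontinuity and compactness}

We use the following form of Ambrosio's theorems; see \cite[Theorems 4.7 and 5.22]{AFP}.

\begin{theorem}[Ambrosio]\label{thm.amb}
Let $v_n\in\sbv(\R^d)$ vanish outside $D$, converge to $v$ in $L^1$, and satisfy
\begin{equation}\label{eq.amb}
\sup_n\Big\{\|v_n\|_\infty+\int|\nabla v_n|^p\,dx+\cH^{d-1}(J_{v_n})\Big\}<\infty.
\end{equation}
Then $v\in\sbv(\R^d)$, $\nabla v_n\rightharpoonup\nabla v$ weakly in $L^p$, and $\cS(v)\le\liminf_n\cS(v_n)$.
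\end{theorem}

\begin{lemma}\label{lem.cpt}
There is a constant $C$, independent of $a$, such that
\begin{equation}\label{eq.coerc}
\cF_a(u)\ge\frac12\cE(u)+\int a|\nabla u|^r\,dx-C\qquad\text{for all }u\in\X_D.
\end{equation}
If $\sup_n\cE(u_n)<\infty$, then $\theta_t(u_n)$ satisfies \eqref{eq.amb} for each $t$. Moreover, along a subsequence $u_n\to u\in\X_D$ in $L^1$, and $\cF_a(u)\le\liminf_n\cF_a(u_n)$ for every weight $a$. In particular, $\mrel(a)$ and $\mrig$ are attained.
\end{lemma}

\begin{proof}
Let $v=\theta_t(u)$. The Poincar\'e inequality for the compactly supported $\bv$ function $|v|^q$ gives
$$\int|v|^q\,dx\le C\int|v|^{q-1}|\nabla v|\,dx+C\cS(u).$$
We use Young's inequality and $q\le p$, and let $t\to0$, to get $\|u\|_q^q\le C(1+\cE(u))$. As $q>1$, this implies \eqref{eq.coerc}.

At a jump point of $\theta_t(u_n)$ one of $|u_n^\pm|$ exceeds $t$, which gives \eqref{eq.amb}. So $\theta_t(u_n)$ is bounded in $\bv$. Since
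$$\|u_n-\theta_t(u_n)\|_1\le t|D|+t^{q-1}\|u_n\|_q^q,$$
a subsequence of $u_n$ converges in $L^1$ and a.e.\ to some $u$. By Theorem \ref{thm.amb} and convexity, $u\in\X_D$ and
$$\int H_a(x,\nabla\theta_t(u))\,dx+\cS(\theta_t(u))\le\liminf_n\Big[\int H_a(x,\nabla u_n)\,dx+\cS(u_n)\Big].$$
We let $t\to0$ by monotone convergence. The source term converges, and the volume term is lower semicontinuous by Fatou's lemma. The constraint $\nabla u=0$ passes to the limit by the weak convergence of $\nabla\theta_t(u_n)$.
\end{proof}

\begin{lemma}\label{lem.strict}
If $\mfree<0$, then $\mfree<\mrig$.
\end{lemma}

\begin{proof}
Otherwise $\cF_0$ has a minimizer $u\not\equiv0$ with $\nabla u=0$. Take $\varphi\in C_c^1(\R^d)$, and put $u_s=u+s\varphi\arctan u$ for small $|s|$. Each $\theta_t(u_s)$ is a Lipschitz function of $x$ and of some $\theta_{t'}(u)$, so $u_s\in\X_D$. The functions $u_s$ and $u$ have the same zero set and the same jump set, and $\int|\nabla u_s|^p\,dx=O(|s|^p)$. Differentiating $\cF_0(u_s)$ at $s=0$ gives
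$$q\beta\int_{J_u}\varphi\sum_\pm|u^\pm|^{q-1}\arctan|u^\pm|\,d\cH^{d-1}=\int_D\varphi f\arctan u\,dx.$$
The measure on the left is singular and the one on the right is absolutely continuous, so both vanish. Hence $\cH^{d-1}(J_u)=0$. Every $\theta_t(u)$ is then constant, and $u\equiv0$, a contradiction.
\end{proof}

\subsection{Main results}

The standing assumptions \eqref{eq.data} are in force in all statements.

\begin{theorem}\label{thm.nogap}
Every weight satisfies $\mfree\le\mrel(a)\le\mlip(a)\le\mrig$. If $a\in\cZ^\alpha$ for some $\alpha\ge0$ and $r\le p(1+\alpha)$, then
$$\mrel(a)=\mop(a)=\mlip(a).$$
\end{theorem}

Beyond this range, a single weight can approach both extreme values.

\begin{theorem}\label{thm.gap}
Let $\alpha>0$ and $r>p(1+\alpha)$. There is $\delta=\delta(p,r,\alpha)>0$ with the following property. For all $D,q,\beta,c,f$ and every $\eps_0>0$, there are a periodic open set $W\subsetneq\R^d$ and $\Lambda>0$ such that the weight $a=\Lambda\dist(\cdot,\R^d\setminus W)^\alpha$ satisfies
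$$\mrel(a)\le\mfree+\eps_0\qquad\text{and}\qquad\mlip(a)\ge\mop(a)\ge m_\delta(a)\ge\mrig-\eps_0.$$
\end{theorem}

This weight belongs to $\cZ^\alpha$, and to $C^{0,\alpha}$ when $\alpha\le1$.

\begin{corollary}\label{cor.sharp}
Assume $\mfree<0$ and let $\alpha\ge0$. Then \eqref{eq.nogap} holds for all $a\in\cZ^\alpha$ if and only if $r\le p(1+\alpha)$. If $r>p(1+\alpha)$, there is $a\in\cZ^\alpha$ such that:
\begin{enumerate}
\item $\mrel(a)<\mop(a)$;
\item if $\bar u$ minimizes $\cF_a$, every closed set containing $\cH^{d-1}$-almost all of $J_{\bar u}$ has Hausdorff dimension larger than $d-1$.
\end{enumerate}
For $0<\alpha\le1$ the same holds with $C^{0,\alpha}$ weights in place of $\cZ^\alpha$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm.nogap}. If $r>p(1+\alpha)$, Lemma \ref{lem.strict} lets us apply Theorem \ref{thm.gap} with $2\eps_0<\mrig-\mfree$; when $\alpha=0$ we apply it with a small positive exponent. Then $\mrel(a)<m_\delta(a)$. This gives (1), and shows that no minimizer lies in $\X_D^\delta$, which gives (2).
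\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm.nogap}: no gap for $r\le p(1+\alpha)$}\label{sec.nogap}

We combine a discretization with good and bad cubes, familiar from density results such as \cite{Ch}, with the freezing of the coefficient used in \cite{ELM}. The first lemma is a simple form of the Poincar\'e inequality of \cite{DCL}.

\begin{lemma}\label{lem.level}
For every $\vartheta>0$ there are $\kappa_0,C>0$ with the following property. Let $Q$ be an open cube of side $\ell$, and let $u\in\sbv(Q)$ satisfy $\cH^{d-1}(J_u)\le\kappa_0\ell^{d-1}$. If $s_1<s_2$ and both $\{u\le s_1\}$ and $\{u\ge s_2\}$ have measure at least $\vartheta|Q|$, then
$$s_2-s_1\le C\ell^{1-d}\int_Q|\nabla u|\,dx.$$
\end{lemma}

\begin{proof}
The Poincar\'e inequality in $\bv(Q)$, applied to $(u\vee s_1)\wedge s_2$, gives
$$\vartheta\ell^d(s_2-s_1)\le C_d\,\ell\Big(\int_Q|\nabla u|\,dx+(s_2-s_1)\kappa_0\ell^{d-1}\Big).$$
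It suffices to take $\kappa_0=\vartheta/(2C_d)$.
\end{proof}

In view of \eqref{eq.chain} and $\cF_0\le\cF_a$, Theorem \ref{thm.nogap} follows from the next proposition.

\begin{proposition}
Let $a$ be a weight and $u\in\X_D$. Assume either that $a\in\cZ^\alpha$ and $r\le p(1+\alpha)$, or that $\nabla u=0$ a.e. Then $\mlip(a)\le\cF_a(u)$.
\end{proposition}

\begin{proof}
We may assume $\cF_a(u)<\infty$. Since $\limsup_{t\to0}\cF_a(\theta_t(u))\le\cF_a(u)$, we may also assume that $u\in\sbv(\R^d)$, $|u|\le M$ and $\cH^{d-1}(J_u)<\infty$. Outside $J_u$ we identify $u$ with its approximate limit. Fix $\eps\in(0,1)$. The constants below may depend on $u$, but not on $\eps$.

\proofpart{1}{Opening most of the jump set.}
By rectifiability there are finitely many disjoint compact sets $K_i\subset J_u$ whose union $K$ satisfies $\cH^{d-1}(J_u\setminus K)<\eps$, and each of which lies, in suitable orthonormal coordinates, on a $C^1$ graph $x_d=\gamma_i(x')$ with $|\nabla\gamma_i|\le\eps$. Let $K_i'$ be the projection of $K_i$.

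If $\dist(x,K_i)<s$, then $\dist(x',K_i')<s$ and $|x_d-\gamma_i(x')|<(1+\eps)s$. For a.e.\ $x'\in K_i'$, the one-sided limits of $u(x',\cdot)$ at $\gamma_i(x')$ are $u^+$ and $u^-$ \cite[Theorem 3.108]{AFP}. Dominated convergence therefore gives
$$\limsup_{s\to0}\frac\beta s\int_{\{\dist(\cdot,K)<s\}}|u|^q\,dx\le(1+\eps)\cS(u).$$
By the coarea formula we can choose $s>0$ so that $U=\{\dist(\cdot,K)<s\}$ satisfies $|\overline U|<\eps$, $\cH^{d-1}(\partial U)<\infty$, and
\begin{equation}\label{eq.U}
\cH^{d-1}(\partial U\cap J_u)=0,\qquad\beta\int_{\partial U}|u|^q\,d\cH^{d-1}\le\cS(u)+C\eps.
\end{equation}

\proofpart{2}{Interpolation.}
Let $\rho\to0$ through powers of $1/2$. To each $z\in\rho\Z^d$ assign a median of $u$ on $z+(-\rho/2,\rho/2)^d$, and let $v_\rho$ be the piecewise multilinear interpolation of these values. The functions $v_\rho$ are Lipschitz, bounded by $M$, and supported in a fixed ball. They converge to $u$ at every point outside $J_u$. If $u$ is approximately differentiable at $x$, the values at the neighbouring vertices are $u(x)+\nabla u(x)\cdot(z-x)+o(\rho)$. Hence $\nabla v_\rho\to\nabla u$ a.e.

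Since $D$ is Lipschitz, there is $\vartheta\in(0,3^{-d}/2)$ such that $|3Q\setminus D|\ge\vartheta|3Q|$ for all small closed grid cubes $Q\not\subset D$. Take $\kappa_0$ from Lemma \ref{lem.level}. Call a closed grid cube \emph{bad} if
$$\cH^{d-1}\big((J_u\setminus K)\cap3Q\big)>\kappa_0\rho^{d-1}\qquad\text{or}\qquad\int_{3Q}|\nabla u|^p\,dx>\rho^{d-1}.$$
There are at most $C\eps\rho^{1-d}$ cubes of the first kind. There are $O(\rho^{1-d})$ cubes of the second kind, so their triples fill a volume $O(\rho)$. By absolute continuity of the integral, their number is then $o(\rho^{1-d})$. Thus the union $B_\rho$ of the bad cubes satisfies
\begin{equation}\label{eq.bad}
|B_\rho|\to0,\qquad\limsup_{\rho\to0}\cH^{d-1}(\partial B_\rho)\le C\eps.
\end{equation}

\proofpart{3}{The bulk energy.}
Let $G_\rho=\R^d\setminus(\overline U\cup B_\rho)$. For small $\rho$, a cube $Q$ that meets $G_\rho$ is not bad and satisfies $3Q\cap K=\emptyset$. We apply Lemma \ref{lem.level} in $3Q$ to the medians at two vertices of $Q$, and obtain
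$$|\nabla v_\rho|\le C\lambda_Q\ \text{ on }Q,\qquad\text{where }\lambda_Q:=\frac1{|3Q|}\int_{3Q}|\nabla u|\,dx\le\rho^{-1/p}.$$
If $Q\not\subset D$, we can also compare each median with the value $0$. So
\begin{equation}\label{eq.small}
|v_\rho|\le C\rho^{1-1/p}\quad\text{on every cube $Q\not\subset D$ that meets $G_\rho$.}
\end{equation}
Under the first assumption, $a\le C(\inf_{3Q}a+\rho^\alpha)$ on $Q$, and $\rho^\alpha\lambda_Q^{r-p}\le\rho^{\alpha-(r-p)/p}\le1$. By Jensen's inequality, for a.e.\ $x\in Q$,
$$H_a(x,\nabla v_\rho)\le C\Big(\lambda_Q^p+\lambda_Q^r\inf_{3Q}a\Big)\le\frac C{|3Q|}\int_{3Q}H_a(y,\nabla u)\,dy.$$
Under the second assumption $\lambda_Q=0$, and this inequality is trivial. In both cases the functions $\chi_{G_\rho}H_a(x,\nabla v_\rho)$ are equi-integrable. Vitali's theorem gives
\begin{equation}\label{eq.bulk}
\limsup_{\rho\to0}\int_{G_\rho}H_a(x,\nabla v_\rho)\,dx\le\int H_a(x,\nabla u)\,dx.
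\end{equation}

\proofpart{4}{Conclusion.}
Choose $0<t<\min\{\eps,1/M\}$ such that all the sets $\{|v_\rho|=t\}$ have finite $\cH^{d-1}$ measure. Put
$$E=G_\rho\cap\{|v_\rho|>t\},\qquad v=\theta_t(v_\rho).$$
By \eqref{eq.small}, $E\Subset D$ for small $\rho$. The boundary of $E$ lies in $\partial U\cup\partial B_\rho\cup\{|v_\rho|=t\}$, and $v$ vanishes on the last set. Moreover,
$$\limsup_{\rho\to0}|E|\le|\{u\ne0\}|,\qquad\limsup_{\rho\to0}\|v\chi_E-u\|_1\le C\eps.$$
Together with \eqref{eq.U}, \eqref{eq.bad} and \eqref{eq.bulk}, this shows that for some small $\rho$
$$\int_Ej_a(x,v,\nabla v)\,dx+\beta\int_{\partial^*E}|v|^q\,d\cH^{d-1}\le\cF_a(u)+C\eps.$$
The set $E$ has finite perimeter. Suitable superlevel sets $\Om_n$ of mollifications of $\chi_E$ are smooth, lie in $D$, and converge to $E$ in measure and in perimeter \cite[Theorem 3.42]{AFP}. Their perimeter measures therefore converge weakly$^*$ to that of $E$. Since $v$ is Lipschitz and $a$ is bounded, testing with $v$ gives $\limsup_n\cJ_a(\Om_n)\le\cF_a(u)+C\eps$.
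\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of the weight}\label{sec.constr}

From now on $\alpha>0$ and $r>p(1+\alpha)$. In this section, constants depend only on $d,p,r,\alpha$.

As in \cite{Z,FMM,BDS}, we look for a nonconstant function whose gradient vanishes where $a>0$. The Sobolev function $w^0$ below is a Cantor staircase of the kind used there and in M\"uller's examples of singular Jacobians \cite{M}. We add to it infinitely many generations of tubes with necks of positive width, along which a function with zero gradient can vary only by jumping.

\subsection{The exponents and the tubes}

Put $\nu=(p-1)^2/p$. We fix $\sigma>0$ and $\gamma,\tau\in(0,1)$ such that
\begin{align}
&\delta:=\tau-1/p>0,\label{e1}\\
&\gamma+\tau<1+\sigma,\label{e2}\\
&\gamma+\tau+p(1-\gamma)+\sigma\nu<2,\label{e3}\\
&(1+\sigma)(1+\alpha)-\tau<(1-\gamma)(r-1).\label{e4}
\end{align}
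To see that this is possible, start from $\tau=1/p$ and $\gamma=1/p'+\vartheta\sigma$, with $1/p'<\vartheta<1$. Then \eqref{e2} holds, and the left-hand side of \eqref{e3} equals $2-\sigma(p-1)(\vartheta-1/p')$. At $\sigma=0$, inequality \eqref{e4} reads $1+\alpha<r/p$, so it holds for small $\sigma$. A slight increase of $\tau$ now gives all four conditions. They are open conditions, so we may assume that for some large integer $L$ the numbers $L^\gamma$ and $L^\tau$ are integers not exceeding $L-5$.

An \emph{interval of generation $k$} is a set $\sum_{i=1}^kn_iL^{-i}+[0,L^{-k}]$, with digits $n_i\in\{0,\dots,L-1\}$. We set $X_0=Y_0=[0,1]$, and for $k\ge1$ we define three unions of such intervals:
\begin{itemize}
\item $X_k$, where all digits belong to $\{1,\dots,L^\gamma\}$;
\item $Y_k$, where all digits belong to $\{3,\dots,L^\tau+2\}$;
\item $Z_k$, where the first $k-1$ digits belong to $\{3,\dots,L^\tau+2\}$ and the last one is $2$.
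\end{itemize}
They consist of $L^{\gamma k}$, $L^{\tau k}$ and $L^{\tau(k-1)}$ intervals respectively. Let $M_k$ be the set of midpoints of the intervals of $Z_k$, and let
$$\eta_k=\frac14L^{-\sigma k},\qquad\rho_k(x)=\frac1{2L}\max\big\{\eta_kL^{-k},\ \dist(x,X_k+2\Z)\big\}.$$
The function $\rho_k$ is $2$-periodic, $1$-Lipschitz, and at most $1/(2L)$. Given $k_0\ge1$, we define the bundle of tubes and its weight by
$$A_{k_0}=\bigcup_{k\ge k_0}\ \bigcup_{\bar y\in M_k}\big\{(x,y)\in\R^2:\ |y-\bar y|<2\rho_k(x)\big\},\qquad\mathsf a_{k_0}=\dist(\cdot,\R^2\setminus A_{k_0})^\alpha.$$
The set $A_{k_0}$ is open and contained in $\R\times(0,1)$. In particular $\mathsf a_{k_0}\le1$.

\subsection{Cutting all the tubes}

\begin{lemma}\label{lem.cut}
For every $k_0\ge1$ there is $\psi\in\sbv(\R^2)$, vanishing outside $[0,1]^2$, such that
$$\|\psi\|_\infty+\|\nabla\psi\|_p\le C,\qquad\cH^1(J_\psi)\le CL^{-k_0(1+\sigma-\gamma-\tau)},$$
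and such that $w(x,y)=x+\psi(x,y)$ satisfies $\nabla w=0$ a.e.\ in $A_{k_0}\cap(0,1)^2$.
\end{lemma}

\begin{proof}
We first build a Sobolev function, and then insert the jumps.

\proofpart{1}{A Sobolev staircase.}
Let $h_k(x)=|X_k\cap[0,x]|/|X_k|$. On each interval of $X_k$ this function is affine and increases by $L^{-\gamma k}$. The difference $h_{k+1}-h_k$ vanishes outside $X_k$ and is bounded by $L^{-\gamma k}$.

On each generation $k$ interval $I$ of $Y_k$ put $\varphi_k(y)=\min\{1,L^{k+1}\dist(y,\R\setminus I)\}$, and let $\varphi_k=0$ elsewhere. By the choice of the digits,
\begin{equation}\label{eq.phi}
\varphi_k(y)=1\ \text{ if }\dist(y,Y_{k+1}\cup Z_{k+1})\le L^{-k-1},\qquad\varphi_i=0\ \text{ on $Z_k$ if }i\ge k.
\end{equation}
Define
$$w^0(x,y)=x+\sum_{k\ge0}\big(h_{k+1}(x)-h_k(x)\big)\varphi_k(y).$$
The $k$-th term is Lipschitz, is supported in $X_k\times Y_k$, and has gradient at most $CL^{(1-\gamma)k}$. Its $p$-energy is therefore at most $CL^{k(\gamma+\tau-2+p(1-\gamma))}$. By \eqref{e3} the series converges in $W^{1,p}(\R^2)$, and it also converges uniformly. By \eqref{eq.phi}, $w^0(x,y)=h_k(x)$ on $[0,1]\times Z_k$.

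\proofpart{2}{One neck.}
Let $0<\eta\le1/4$. Set $\mu(y)=\max\{|y|,2\eta\}$ and $\zeta(y)=\min\{1,(2-|y|/\eta)_+\}$, and let $\Theta$ be the truncation to $[-\frac12,\frac12]$. On $[-\frac12,\frac12]^2$ define
$$\omega_\eta(x,y)=\zeta(y)\,\frac{\sgn x}2+(1-\zeta(y))\,\Theta\Big(\frac x{2\mu(y)}\Big).$$
This function equals $x$ on the boundary of the square, and equals $\frac12\sgn x$ for $|y|\le\eta$. Its jump set is a segment of length $4\eta$. Its gradient vanishes for $|x|>\mu(y)$ and is at most $C/\mu(y)$ elsewhere. Since $p-\nu=2-1/p<2$,
$$\int|\nabla\omega_\eta|^p\,dz\le C\eta^{-\nu}\int_{\{|z|<1\}}|z|^{\nu-p}\,dz\le C\eta^{-\nu}.$$

\proofpart{3}{All the necks.}
For $k\ge k_0$, the set $X_k\times Z_k$ consists of at most $L^{(\gamma+\tau)k}$ squares $Q$ of side $L^{-k}$. The squares of all generations have pairwise disjoint interiors. On such a square, with centre $z_Q$, the function $w^0$ is affine. We replace it there by
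$$w^0(z_Q)+L^{-\gamma k}\omega_{\eta_k}\big(L^k(z-z_Q)\big),$$
which has the same trace on $\partial Q$. The corrections of generation $k$ have total $p$-energy and total jump length at most
$$CL^{k(\gamma+\tau-2+p(1-\gamma)+\sigma\nu)}\qquad\text{and}\qquad L^{k(\gamma+\tau-1-\sigma)}$$
respectively. Both decay geometrically, by \eqref{e3} and \eqref{e2}. So the corrections are summable in $\bv$. We call the resulting function $w$, and $\psi=w-x$ satisfies the stated bounds.

It remains to consider the points $(x,y)\in(0,1)^2$ of the tube around $\bar y\in M_k$, with $k\ge k_0$. If $x\in X_k$, then $|y-\bar y|<\eta_kL^{-k}$. At almost all such points $\nabla w=0$, by Part 2.

Otherwise $x\in X_{l-1}\setminus X_l$ for some $1\le l\le k$. Then $\dist(x,X_k)\le L^{1-l}$, so $|y-\bar y|<L^{-l}$. Since $\bar y\in Y_i\cup Z_i$ for $1\le i\le l$, \eqref{eq.phi} gives $\varphi_0(y)=\dots=\varphi_{l-1}(y)=1$. In particular $y\notin Z_i$ for $i<l$, while $x\notin X_i$ for $i\ge l$. Hence no correction affects this point, and $w(x,y)=h_l(x)$. As $h_l$ is locally constant outside $X_l$, again $\nabla w=0$ at almost all such points.
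\end{proof}

\subsection{Curves along the tubes}

The lower bound will come from averaging over a pencil of curves, a device we borrow from Semmes \cite{S}. It plays the part of the separating vector field of \cite{Z,BDS}. Let $\bar y$ be uniformly distributed in $M_k$, let $V$ be independent of it and uniform in $(-1,1)$, and set
$$\Gamma_k(x)=\bar y+V\rho_k(x).$$
This is a random $1$-Lipschitz function with values in $(0,1)$.

\begin{lemma}\label{lem.curves}
For every $x$ and every interval $I$ with $|I|\ge L^{-k}$,
\begin{equation}\label{eq.hit}
\PP\big(\Gamma_k(x)\in I\big)\le C|I|^\tau.
\end{equation}
The variable $\Gamma_k(x)$ has a density $b_k(x,\cdot)$, with $b_k\in L^\infty(\R^2)$. For all $k\ge k_0$,
\begin{equation}\label{eq.dual}
\int_{\{b_k>0\}\cap((0,2)\times\R)}b_k^{r'}\,\mathsf a_{k_0}^{1-r'}\,dx\,dy\le C.
\end{equation}
\end{lemma}

\begin{proof}
For $i<k$, each interval of $Y_i$ contains $\bar y$ with probability $L^{-\tau i}$. Hence $\PP(\bar y\in I)\le C\max\{|I|,L^{-k}\}^\tau$ for every interval $I$. Conditioning on $V$ gives \eqref{eq.hit}.

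The density is
$$b_k(x,y)=\frac{\PP\big(|y-\bar y|<\rho_k(x)\big)}{2\rho_k(x)},$$
and it is bounded because $\min\rho_k>0$. Where $b_k>0$, the distance from $\R^2\setminus A_{k_0}$ is at least $\rho_k(x)/3$.

Put $\lambda(x)=\max\{L^{-k},\dist(x,X_k+2\Z)\}\le1$. Then $C^{-1}\lambda^{1+\sigma}\le\rho_k\le\lambda$ and $b_k\le C\lambda^\tau/\rho_k$. Since $\int b_k\,dy=1$ and $r'-1=1/(r-1)$, the integral in \eqref{eq.dual} is at most
$$C\int_0^2\big(\lambda^\tau\rho_k^{-1-\alpha}\big)^{\frac1{r-1}}\,dx\le C\int_0^2\lambda^{-e}\,dx,\qquad e=\frac{(1+\sigma)(1+\alpha)-\tau}{r-1}.$$
For $0\le i\le k$, the set $\{\lambda\le L^{-i}\}$ lies within distance $L^{-i}$ of $X_i+2\Z$. Its measure in one period is thus at most $3L^{-(1-\gamma)i}$. So the last integral is bounded by $C\sum_{i\ge0}L^{i(e-1+\gamma)}$, which is finite by \eqref{e4}.
\end{proof}

\subsection{The network in $\R^d$}

Let
$$W^1=\big\{x\in\R^d:\ (x_1-1,x_2)\in A_{k_0},\ \ x_3,\dots,x_d\in(\tfrac14,\tfrac34)\big\}.$$
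Let $W^2,\dots,W^d$ be its images under the cyclic permutations of the coordinates, so that $W^i$ runs in the direction $e_i$. For an integer $N\ge2$ we define
$$W_{N,k_0}=(W^1\cup\dots\cup W^d)+2N\Z^d,\qquad a_{N,k_0}=\dist(\cdot,\R^d\setminus W_{N,k_0})^\alpha.$$
We also need the planar weight $\mathsf a_{N,k_0}(x,y)=\sum_{l\in\Z}\mathsf a_{k_0}(x,y-2Nl)\le1$. It satisfies
\begin{equation}\label{eq.slice}
a_{N,k_0}(x)\ge8^{-\alpha}\mathsf a_{N,k_0}(x_1-1,x_2)\qquad\text{if }x_3,\dots,x_d\in(\tfrac38,\tfrac58)+2N\Z.
\end{equation}
The next proposition says that $\sbv$ functions can avoid the network at almost no cost.

\begin{proposition}\label{prop.invisible}
For each $\eps>0$ there is an integer $k(\eps)\ge1$ with the following property. Given $N\ge2$ and $v\in C_c^1(\R^d)$, there are functions $v_\eps\in\sbv(D)$ such that $\nabla v_\eps=0$ a.e.\ in $D\cap\eps W_{N,k(\eps)}$ and, as $\eps\to0$,
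\begin{gather*}
\|v_\eps-v\|_{L^\infty(D)}=O(\eps),\qquad\cH^{d-1}(J_{v_\eps})\to0,\\
\limsup_{\eps\to0}\int_D|\nabla v_\eps-\nabla v|^p\,dx\le C|D|\,\|\nabla v\|_\infty^pN^{1-d}.
\end{gather*}
\end{proposition}

\begin{proof}
Choose $k_0=k(\eps)$ so that the function $\psi$ of Lemma \ref{lem.cut} satisfies $\cH^1(J_\psi)\le\eps^2$. Define $h:\R\to\R$ by $h=0$ on $[0,1]$, $h(s)=2(s-1)$ on $[1,2]$, and $h(s+2)=h(s)+2$. Take $\zeta\in C_c^\infty((0,1)^{d-2})$ equal to $1$ on $[\frac14,\frac34]^{d-2}$, with $\zeta=1$ if $d=2$. Let $\Psi$ be the $2\Z^d$-periodic extension, from the cell $[0,2]^d$, of
$$2\,\zeta(x_3,\dots,x_d)\,\psi(x_1-1,x_2).$$
Put $\Phi^1(x)=h(x_1)+\Psi(x)$, and define $\Phi^2,\dots,\Phi^d$ by cyclic permutation. The map $\Phi(x)-x$ is bounded and $2\Z^d$-periodic.

On $W^1$ we have $\Phi^i=0$ for $i\ne1$, because $x_i\in(0,1)$ there. Also on $W^1$, the component $\Phi^1$ vanishes for $x_1\in(0,1)$ and equals $2w(x_1-1,x_2)$ for $x_1\in(1,2)$. By Lemma \ref{lem.cut}, periodicity and symmetry, $\nabla\Phi=0$ a.e.\ in $W_{N,k_0}$.

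Consider the grid of lines $\bigcup_i\R e_i+2N\Z^d$. Let $\varphi$ be a $2N\Z^d$-periodic, $1$-Lipschitz cutoff that equals $1$ within distance $\sqrt d$ of the grid and vanishes beyond distance $\sqrt d+1$. Set
$$T(x)=x+\varphi(x)\big(\Phi(x)-x\big).$$
Then $|T(x)-x|\le C$, and $\nabla T=0$ a.e.\ in $W_{N,k_0}$. In the period cell $[0,2N)^d$, the support of $\varphi$ meets at most $CN$ unit lattice cubes. Hence on this cell
$$\int|\nabla T-I|^p\,dx\le CN,\qquad\cH^{d-1}(J_T)\le CN\eps^2.$$
We take $v_\eps(x)=v(\eps T(x/\eps))$. Its jump set in $D$ has measure $O(\eps)$. The other assertions follow from the chain rule, periodicity, and the uniform continuity of $\nabla v$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm.gap}: the gap for $r>p(1+\alpha)$}

\subsection{Rigidity when the jumps lie in a small closed set}\label{sec.rigid}

In this subsection $N$ is fixed, and constants may depend on it. The number $\delta\in(0,1)$ is given by \eqref{e1}. We write $P=(-3,3)^2$ and $R=[-1,1]^2$, and $v^s$ denotes the standard mollification of $v$ at scale $s$.

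The first lemma surrounds the singular set by loops that avoid the jumps, as is customary for planar free discontinuity problems. Its essential feature is that the number of loops is \emph{finite}.

\begin{lemma}\label{lem.cover}
Let $v\in\bv(P)$ with $\nabla v\in L^p(P)$. Suppose that $D^sv$ is concentrated on a Borel set $J$ with $\cH^1(J)<\kappa\le1/100$, and that $J$ lies in a compact set $K$ with $\cH^{1+\delta}(K)=0$. Then $K\cap R$ is covered by a finite family $\cQ$ of open squares $Q\Subset P$ such that
$$\sum_{Q\in\cQ}\ell(Q)^2\le C\kappa^2,\qquad\sum_{Q\in\cQ}\ell(Q)^\tau\limsup_{s\to0}\int_{\partial Q}|\nabla v^s|\,d\cH^1\le C\kappa^{1/p'}\|\nabla v\|_p.$$
\end{lemma}

\begin{proof}
By compactness, $K\cap R$ is covered by finitely many closed dyadic squares that meet $R$ and satisfy $\sum\ell(Q)^{1+\delta}\le\kappa^{1+\delta}$. Call a dyadic square \emph{sparse} if $\cH^1(J\cap3Q)\le\ell(Q)/2$. All squares of side at least $2\kappa$ are sparse. We replace each square of the cover by the smallest sparse dyadic square containing it. This yields a finite family $\cQ_0$ of squares of side less than $4\kappa$.

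Let $n_\ell$ be the number of squares of side $\ell$ in $\cQ_0$. At most $(\kappa/\ell)^{1+\delta}$ of them belong to the original cover. Each of the others has a child that is not sparse, so $\cH^1(J\cap3Q)>\ell/4$, and there are at most $36\kappa/\ell$ of these. Thus
\begin{equation}\label{eq.count}
n_\ell\le C(\kappa/\ell)^{1+\delta}.
\end{equation}

Fix $Q\in\cQ_0$, with centre $z_Q$ and side $\ell$. Let $\mu$ be the image of the measure $|Dv|$ on $3Q$ under the $1$-Lipschitz map $\pi(z)=|z-z_Q|_\infty$. The image of the singular part is concentrated on a set of length at most $\ell/2$, and its Lebesgue density vanishes a.e.\ outside that set. Hence there is $t\in(\ell/2,3\ell/2)$ with
$$\lim_{s\to0}\frac{\mu([t-s,t+s])}{2s}\le\frac C\ell\int_{3Q}|\nabla v|\,dz.$$
The open square $Q^*=\{\pi<t\}$ contains $Q$. By Fubini's theorem, for small $s$,
$$\int_{\partial Q^*}|\nabla v^s|\,d\cH^1\le\frac Cs\,\mu([t-s,t+s]).$$

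We take $\cQ=\{Q^*:Q\in\cQ_0\}$. The first estimate follows by summing $n_\ell\ell^2$ over the dyadic numbers $\ell<4\kappa$. For the second, note that the triples of squares of one size have bounded overlap. By H\"older's inequality, \eqref{eq.count} and $\tau=1/p+\delta$, the sum is at most
$$C\|\nabla v\|_p\sum_{\ell<4\kappa}\ell^{\tau-1}(n_\ell\ell^2)^{1/p'}\le C\|\nabla v\|_p\,\kappa^{(1+\delta)/p'}\sum_{\ell<4\kappa}\ell^{\delta/p}\le C\kappa^{1/p'}\|\nabla v\|_p.$$
This proves the lemma.
\end{proof}

\begin{lemma}\label{lem.planar}
Let $\eps_n\to0$, let $k_n\ge1$ and $z_n\in\R^2$ be arbitrary, and put $\hat a_n(z)=\mathsf a_{N,k_n}((z-z_n)/\eps_n)$. Let $\xi\in\R^2$ and $v_n\in\bv(P)$ satisfy
$$\int_P|v_n-\xi\cdot z|\,dz\to0,\qquad\sup_n\|\nabla v_n\|_p<\infty,\qquad\int_P\hat a_n|\nabla v_n|^r\,dz\to0.$$
Suppose that $D^sv_n$ is concentrated on a Borel set $J_n$ with $\cH^1(J_n)\to0$, and that $J_n$ lies in a compact set $K_n$ with $\cH^{1+\delta}(K_n)=0$. Then $\xi_1=0$.
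\end{lemma}

\begin{proof}
Choose $\kappa_n\to0$ with $\kappa_n>\cH^1(J_n)$. For large $n$, let $\cQ_n$ be given by Lemma \ref{lem.cover}, and let $G_n$ be the union of its squares. Then $|G_n|\to0$. Since $\cQ_n$ is finite, we can choose a generation $k\ge k_n$, depending on $n$, such that
\begin{equation}\label{eq.k}
\eps_nL^{-k}\le\ell(Q)\qquad\text{for all }Q\in\cQ_n.
\end{equation}

\proofpart{1}{A random arc.}
Write $z_n=(x_n,y_n)$. Choose an integer $l$ uniformly, and independently of $\Gamma_k$, among those for which $y_n+\eps_n(2Nl+[0,1])\subset(-1,1)$. Their number is comparable to $1/\eps_n$. Put
$$\Gamma(x)=y_n+\eps_n\Big(2Nl+\Gamma_k\big((x-x_n)/\eps_n\big)\Big).$$
Let $b(x,\cdot)$ be the density of $\Gamma(x)$. In each admissible strip, $b$ is at most $C$ times $b_k$ evaluated at the rescaled point. So $b$ is bounded, and summing \eqref{eq.dual} over $O(\eps_n^{-2})$ rescaled periods gives
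\begin{equation}\label{eq.b}
\int_Rb^{r'}\,dz\le\int_{R\cap\{b>0\}}b^{r'}\hat a_n^{1-r'}\,dz\le C,
\end{equation}
with $C$ independent of $n$ and $k$.

Suppose that the graph of $\Gamma$ meets a square $Q\in\cQ_n$ of side $\ell$ and centre $(x_Q,y_Q)$. Then $|\Gamma(x_Q)-y_Q|\le\ell$. If $\ell\le\eps_n$, only a bounded number of strips is involved, and by \eqref{eq.hit} and \eqref{eq.k} this event has probability at most $C\eps_n(\ell/\eps_n)^\tau$. If $\ell>\eps_n$, counting strips bounds its probability by $C\ell$. In both cases,
\begin{equation}\label{eq.hitQ}
\PP(\text{the graph of $\Gamma$ meets }Q)\le C\ell(Q)^\tau.
\end{equation}

Finally, take an independent variable $t$, uniform in $(0,1)$. Let $\Sigma\subset R$ be the arc of the graph that joins
$$z^0=(t-1,\Gamma(t-1))\qquad\text{to}\qquad z^1=(t,\Gamma(t)).$$
The densities of $z^0$ and $z^1$ are the restrictions of $b$ to the two halves of $R$. By \eqref{eq.b}, every Borel set $B$ satisfies
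\begin{equation}\label{eq.end}
\PP(z^i\in B)\le C|B|^{1/r},\qquad i=0,1.
\end{equation}

\proofpart{2}{Going around the squares.}
Assume that $z^0,z^1\notin G_n$. We start from the path $\Sigma$ and examine, one at a time, the squares $Q\in\cQ_n$ that meet $\Sigma$. If the current path meets $Q$, we replace the portion between its first and last points in $\overline Q$ by an arc of $\partial Q$. The final path joins $z^0$ to $z^1$ inside the union of $\Sigma\setminus G_n$ and the boundaries of these squares. The image of that union under the smooth function $v_n^s$ contains the interval between $v_n^s(z^0)$ and $v_n^s(z^1)$. Hence
$$|v_n^s(z^1)-v_n^s(z^0)|\le\int_{\Sigma\setminus G_n}|\nabla v_n^s|\,d\cH^1+\sum_{Q\cap\Sigma\ne\emptyset}\int_{\partial Q}|\nabla v_n^s|\,d\cH^1.$$
We take expectations, use \eqref{eq.hitQ}, and let $s\to0$ with $n$ fixed. The compact set $R\setminus G_n$ is disjoint from $K_n$, so $\nabla v_n^s\to\nabla v_n$ in $L^1(R\setminus G_n)$. Since $b$ is bounded, we obtain from Lemma \ref{lem.cover}, H\"older's inequality and \eqref{eq.b} that
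\begin{align*}
\mathbb E\Big[|v_n(z^1)-v_n(z^0)|\,\chi_{\{z^0,z^1\notin G_n\}}\Big]
&\le\sqrt2\int_Rb\,|\nabla v_n|\,dz+C\kappa_n^{1/p'}\|\nabla v_n\|_p\\
&\le C\Big(\int_P\hat a_n|\nabla v_n|^r\,dz\Big)^{1/r}+C\kappa_n^{1/p'}\|\nabla v_n\|_p.
\end{align*}

\proofpart{3}{Conclusion.}
The right-hand side tends to zero. By \eqref{eq.end} and $|G_n|\to0$, it follows that $v_n(z^1)-v_n(z^0)\to0$ in probability. Again by \eqref{eq.end}, $v_n(z^i)-\xi\cdot z^i\to0$ in probability. But $\xi\cdot(z^1-z^0)=\xi_1+O(\eps_n)$, so $\xi_1=0$.
\end{proof}

We pass to the general case by the blow-up method of Fonseca and M\"uller \cite{FM} and by slicing.

\begin{proposition}\label{prop.rigid}
Let $\eps_n\to0$ and let $k_n\ge1$ be arbitrary. Let $v_n\in\sbv(\R^d)\cap\X_D^\delta$ satisfy \eqref{eq.amb} and converge to $v$ in $L^1$. If
$$\int a_{N,k_n}(x/\eps_n)\,|\nabla v_n|^r\,dx\to0,$$
then $\nabla v=0$ a.e.
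\end{proposition}

\begin{proof}
By Theorem \ref{thm.amb}, $v\in\sbv(\R^d)$. Along a subsequence, the measures
$$B\mapsto\int_B|\nabla v_n|^p\,dx+\cH^{d-1}(J_{v_n}\cap B)$$
converge weakly$^*$ to a finite measure $\mu$. Let $P_d=(-3,3)^d$. At a.e.\ point $x_0$ we have $\mu(x_0+\rho\overline{P_d})=O(\rho^d)$ as $\rho\to0$, and by \cite[Theorem 3.83]{AFP}
$$\frac{v(x_0+\rho x)-v(x_0)}\rho\to\xi\cdot x\quad\text{in }L^1(P_d),\qquad\xi=\nabla v(x_0).$$
Fix such a point and a sequence $\rho_i\to0$. If $n_i\to\infty$ fast enough, then $\eps_{n_i}/\rho_i\to0$, and the functions $u_i(x)=(v_{n_i}(x_0+\rho_ix)-v(x_0))/\rho_i$ satisfy
\begin{equation}\label{eq.blow}
\begin{gathered}
u_i\to\xi\cdot x\ \text{ in }L^1(P_d),\qquad\sup_i\int_{P_d}|\nabla u_i|^p\,dx<\infty,\qquad\cH^{d-1}(J_{u_i}\cap P_d)=O(\rho_i),\\
\int_{P_d}a_{N,k_{n_i}}\Big(\frac{x_0+\rho_ix}{\eps_{n_i}}\Big)|\nabla u_i|^r\,dx\to0.
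\end{gathered}
\end{equation}
Up to an $\cH^{d-1}$-null set, $J_{u_i}$ lies in a compact set $K_i$ with $\cH^{d-1+\delta}(K_i)=0$. If $d=2$, then \eqref{eq.slice} and Lemma \ref{lem.planar} give $\xi_1=0$.

If $d\ge3$, write $x=(z,x'')\in\R^2\times\R^{d-2}$. We apply the slicing theorems \cite[Section 3.11]{AFP} in the directions $e_1$ and $e_2$. They show that, for a.e.\ $x''$, the function $u_i(\cdot,x'')$ belongs to $\bv(P)$, its approximate gradient consists of the first two components of $\nabla u_i$, and its singular derivative is concentrated on the section of $J_{u_i}\cap K_i$. Eilenberg's inequality \cite[2.10.25]{F} states that the sections of any set $E$ satisfy
$$\int^*\cH^s(E_{x''})\,dx''\le C\cH^{s+d-2}(E).$$
We use it for $E=J_{u_i}\cap P_d$ with $s=1$, and for $E=K_i$ with $s=1+\delta$.

For large $i$, the set of $x''\in(-3,3)^{d-2}$ for which \eqref{eq.slice} applies at the points $(x_0+\rho_ix)/\eps_{n_i}$ has measure at least $C^{-1}$. By \eqref{eq.blow} and Chebyshev's inequality, we can choose $x_i''$ in this set so that the functions $u_i(\cdot,x_i'')-\xi\cdot(0,x_i'')$ satisfy all the hypotheses of Lemma \ref{lem.planar}, with scales $\eps_{n_i}/\rho_i$. Again $\xi_1=0$.

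The network is invariant under cyclic permutations of the coordinates, so all components of $\xi$ vanish.
\end{proof}

\subsection{Proof of the main result}\label{sec.end}

\begin{proof}[Proof of Theorem \ref{thm.gap}]
Let $\delta$ be given by \eqref{e1}, and $k(\eps)$ by Proposition \ref{prop.invisible}. The weights
$$a_\eps(x)=\eps^{-1}a_{N,k(\eps)}(x/\eps)=\eps^{-1-\alpha}\dist\big(x,\R^d\setminus\eps W_{N,k(\eps)}\big)^\alpha$$
have the required form. We first choose $N$, and then $\eps$.

\proofpart{1}{The relaxed value.}
The zero weight belongs to every class $\cZ^\alpha$, so $\mlip(0)=\mfree$ by Theorem \ref{thm.nogap}. Smooth functions are dense in $W^{1,p}$ of a Lipschitz set. Hence there are a Lipschitz set $\Om\subset D$ and $v\in C_c^1(\R^d)$ such that
$$\int_\Om j_0(x,v,\nabla v)\,dx+\beta\int_{\partial\Om}|v|^q\,d\cH^{d-1}<\mfree+\frac{\eps_0}2.$$
Let $v_\eps$ be given by Proposition \ref{prop.invisible}. Then $u_\eps=v_\eps\chi_\Om$ belongs to $\X_D$, and $a_\eps|\nabla u_\eps|^r=0$ a.e. The jumps inside $\Om$ have vanishing cost, and the inner traces on $\partial\Om$ converge uniformly to $v$. We fix $N$ large, and the gradient estimate of the proposition gives
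$$\limsup_{\eps\to0}\mrel(a_\eps)\le\limsup_{\eps\to0}\cF_0(u_\eps)<\mfree+\eps_0.$$

\proofpart{2}{The value on $\X_D^\delta$.}
We claim that $\liminf_{\eps\to0}m_\delta(a_\eps)\ge\mrig$. Otherwise there are $\eps_n\to0$ and $u_n\in\X_D^\delta$ with $\sup_n\cF_{a_{\eps_n}}(u_n)<\mrig$. By \eqref{eq.coerc}, $\cE(u_n)$ is bounded and
$$\int a_{N,k(\eps_n)}(x/\eps_n)\,|\nabla u_n|^r\,dx\le C\eps_n.$$
By Lemma \ref{lem.cpt}, a subsequence converges in $L^1$ to some $u\in\X_D$, and
$$\cF_0(u)\le\liminf_n\cF_0(u_n)<\mrig.$$
For every $t$, Proposition \ref{prop.rigid} applies to $\theta_t(u_n)$ and gives $\nabla\theta_t(u)=0$. Hence $\nabla u=0$ a.e., which contradicts the definition of $\mrig$.

By \eqref{eq.chain}, the weight $a=a_\eps$ has all the stated properties when $\eps$ is small.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Further comments and open problems}

The same weights separate the weak and the strong formulation of the Mumford--Shah problem with double phase growth.

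\begin{corollary}
Let $\alpha>0$ and $r>p(1+\alpha)$. Fix $N\ge2$, let $a_\eps$ be as in Section \ref{sec.end}, and set
$$MS_\eps(u,K)=\int_DH_{a_\eps}(x,\nabla u)\,dx+\cH^{d-1}(K)+\frac1\eps\int_D|u-x_1|^2\,dx.$$
As $\eps\to0$, the infimum of $MS_\eps(u,J_u)$ over $u\in\sbv(D)$ stays bounded. The infimum of $MS_\eps(u,K)$ over relatively closed $K\subset D$ and $u\in W^{1,p}_{\mathrm{loc}}(D\setminus K)$ tends to $+\infty$.
\end{corollary}

\begin{proof}
The first assertion follows from Proposition \ref{prop.invisible}, with $v=x_1$ on $D$. Suppose that $MS_{\eps_n}(u_n,K_n)$ is bounded for some $\eps_n\to0$, with $K_n$ relatively closed. We truncate $u_n$ at $\pm\sup_D|x_1|$ and extend it by zero. The resulting functions satisfy the hypotheses of Proposition \ref{prop.rigid}, with compact sets $K_n\cup\partial D$. They converge to $x_1\chi_D$, whose gradient does not vanish. This is a contradiction.
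\end{proof}

We close with three points that the present arguments do not settle.

\medskip
{\bf Question 1.} Theorem \ref{thm.nogap} concerns values, and says nothing about the regularity of optimal sets. Suppose that $c>0$, $a\in C^{0,\alpha}$ and $r\le p(1+\alpha)$, endpoint included. Is the common value always attained in $\cA(D)$? The methods of \cite{LSSV} are the natural starting point.

\medskip
{\bf Question 2.} We have not optimized $\delta$ in Theorem \ref{thm.gap}. What is the supremum of the numbers $\delta$ for which $\mrel(a)<m_\delta(a)$ can occur with $a\in\cZ^\alpha$?

\medskip
{\bf Question 3.} The example depends on $x$ in an essential way. Can \eqref{eq.nogap} fail when the gradient term is a convex function of $\xi$ alone, with different growth rates in different directions?

\end{document}
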